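# Multi-Client Private Training under Fully Homomorphic Encryption: The Optimal Noise at Every Multiplicative Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2026) train differentially private (DP) models under fully homomorphic encryption (FHE), using noise that the clients sample in advance. With $K$ clients, the noise variance grows by a factor of $K$. We determine how far this factor can be reduced. Suppose that only $h$ clients stay outside a coalition with the server, the noise is produced by a real arithmetic circuit of multiplicative depth $L$, and the failure probability $\beta$ is polynomially small. The optimal factor is then

$$\Theta\left(1+\frac{K/h}{2^L+4^L/\log(1/\beta)}\right).$$

Thus the first few levels of depth each halve the variance, and later levels each divide it by four. A non-interactive noise generator attains the bound and can be used in clipping-free gradient descent. The matching lower bound holds for every depth-$L$ protocol that outputs an accurate gradient, whatever its size and whatever the clients upload. We also show that logistic regression needs depth $\frac12\log_2(K/h)-O(1)$ to avoid a growing penalty, even at constant success probability.

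## 1 Introduction

Institutions that cannot share their records may still want to train a common model. Zhou et al. (2026) give a protocol for this task. Each client encrypts its data and some noise. A server runs noisy gradient descent on the ciphertexts, and the clients jointly decrypt the result. FHE hides the computation, and DP protects the records once the model is public.

Their algorithm replaces gradient clipping by a barrier term, which lowers the multiplicative depth of an iteration from 24 to 9. A statistical cost remains in the multi-client setting. As their first footnote observes, the noise variance is linear in the number of clients. They set aside the alternative of sampling noise homomorphically because of its expense. We ask how much noise is necessary for a given amount of depth.

**Why the variance grows.** A party that knows part of the noise can account for it when examining the model. If each client must be protected against all other parties, each must contribute a full dose of variance $\sigma^2$. Adding these contributions gives $K\sigma^2$. If $h$ clients are guaranteed not to collude, the total is $(K/h)\sigma^2$.

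**Multiplying noise.** Let $g$ clients choose uniform angles $\theta_i$. The value $\cos(\theta_1+\dots+\theta_g)$ is bounded, and it remains fully random if even one angle is hidden. It is the real part of a product of $g$ complex numbers. Depth $L$ therefore lets $2^L$ clients share one dose of noise.

**Folding noise.** The sum of the angles is $O(\sqrt{g\log(1/\beta)})$ except with probability $\beta$. On that interval, the cosine has an accurate polynomial approximation of comparable degree. Depth $L$ then serves about $4^L/\log(1/\beta)$ clients. This gain depends on letting the input leave the approximation interval on rare occasions.

We prove that these two operations are optimal. The answer is expressed through

$$\Gamma(L,\beta):=1+\frac{K/h}{2^L+4^L/\log(1/\beta)}.\tag{1}$$

### 1.1 Related Work

**Additive noise shares.** Summing locally sampled noise is the prevailing design in cryptographic collaborative learning. See the survey of Capano et al. (2026) and the recent encrypted protocol of Yıldırım et al. (2026). Burkhardt et al. (2024) study general linear maps, which have depth zero. Beimel et al. (2008) and Chan et al. (2012) prove $\Omega(\sqrt K)$ error bounds for summation in restricted information-theoretic models. These bounds do not apply to nonlinear encrypted computation.

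**Joint sampling.** It is known that cryptography can remove the factor $K$. Dwork et al. (2006) sample noise from jointly generated hidden coins, and Keller et al. (2024) and Franzese et al. (2025) give efficient interactive samplers. Hiding a value by adding uniform shares in a group is a standard idea from this literature. To our knowledge, the depth required in real arithmetic, and the best variance at intermediate depths, were not known.

**Techniques.** Approximating a periodic function on the likely range of a sum is the idea behind CKKS bootstrapping (Cheon et al., 2018) and behind low-degree approximations of parity (Aspnes et al., 1994). Our influence bound combines the dimension counting of Smolensky (1987) with the rank estimate for multiplication operators presented by Grebennikov (2026, Lemma 2.2). That work bounds the influence of bounded rational functions of degree $d$ in $k$ variables by $O(d\sqrt k)$. We need a different bound, of order $d+d^2/\log(1/\beta)$, for polynomials with a small exceptional set.

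We connect this bound to privacy through fingerprinting (Bun et al., 2014; Dwork et al., 2015) and the replication of records (Steinke and Ullman, 2016). The result for logistic regression uses Assouad's method, as in Acharya et al. (2021), and the Gotsman–Linial bound proved by OpenAI (2026).

### 1.2 Our Contributions

**A Noise Generator at Every Depth:** We achieve variance inflation $O(\Gamma)$. At depth $\frac12\log_2(K\log(2K/\beta))+O_\gamma(1)$, the inflation is at most $1+\gamma$ for any fixed $\gamma>0$, even when $h=1$. (Sec. 3)

**Multi-Client Training without Clipping:** The generator can supply the noise for the algorithm of Zhou et al. Its depth is paid once, regardless of the number of iterations. (Sec. 4)

**A Matching Lower Bound:** For high-dimensional mean estimation, we determine the optimal error of depth-$L$ protocols up to a constant factor. It follows that no generator improves on $\Gamma$. (Sec. 5)

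**A Lower Bound for Logistic Regression:** Every training protocol of total depth $L$ loses a factor $\Omega(K/(h4^L))$ in excess risk, with constant probability. (Sec. 6)

## 2 Notation and Background

Norms are Euclidean and $\log$ is the natural logarithm. There are $K$ clients with $n$ records each, and $N=nK$. A record is a pair $(\mathbf x,y)\in[-1,1]^m\times\{0,1\}$. Two databases are adjacent if they differ in one record. Throughout, $1\le h\le K$, $0<\epsilon\le1$, and $d=2^L$. We abbreviate total variation distance as TV.

### 2.1 Encrypted Protocols

We treat encryption as ideal and real arithmetic as exact. Depth counts multiplications of two ciphertexts. Zhou et al. also charge for multiplication by public constants. That convention adds one level to our generator and leaves our lower bounds valid.

**Definition 2.1 (Depth-$L$ protocol).** The clients have independent private coins $r_1,\dots,r_K$. The server's coins $\omega$ are public and independent of these. Client $i$ uploads a finite real vector, which is an arbitrary measurable function of its records, $r_i$ and $\omega$. The server applies an arithmetic circuit of multiplicative depth at most $L$, which may depend on $\omega$. The result $\mathbf w$ is decrypted and is the output.

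For a set $H$ of clients, write $V_H=(\omega,(r_i)_{i\notin H})$ for the coins known to everyone else.

**Definition 2.2 (Privacy under collusion).** A protocol is $(\epsilon,\delta,h)$-private if the following holds whenever $|H|\ge h$. For all adjacent $D,D'$ that differ at a client in $H$, and all events $E$,

$$\Pr_D[(V_H,\mathbf w)\in E]\le e^\epsilon\Pr_{D'}[(V_H,\mathbf w)\in E]+\delta.$$

If $b$ records held in $H$ change, iterating this inequality bounds the left side by $e^{b\epsilon}(\Pr_{D'}[(V_H,\mathbf w)\in E]+b\delta)$. This is *group privacy*.

### 2.2 Noise Generators

A variable $X$ is *$s^2$-subgaussian* if $\mathbb Ee^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. In particular, it is centered and has variance at most $s^2$. If $\boldsymbol\chi\in\mathbb R^m$ has independent $s^2$-subgaussian coordinates, then for $u\ge0$ (Hsu et al., 2012),

$$\Pr[\|\boldsymbol\chi\|>s(\sqrt m+u)]\le e^{-u^2/2}.\tag{2}$$

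Call a variable *$\sigma$-flat* if it has a positive density $p$ on $\mathbb R$ for which $\log p(x)+x^2/(2\sigma^2)$ is convex. Such noise satisfies the same Rényi privacy bounds as $\mathcal N(0,\sigma^2)$ (Lemma B.1).

**Definition 2.3 (Generator).** A $(\sigma,s,\beta)$-generator is a protocol without data whose output $Z\in\mathbb R$ has two properties.

- **(G1)** Whenever $|H|\ge h$, the pair $(V_H,Z)$ is within TV $\beta$ of a pair $(V_H,Y+W)$, where $W$ is $\sigma$-flat and independent of $(V_H,Y)$.
- **(G2)** $Z$ is within TV $\beta$ of an $s^2$-subgaussian variable.

Its *inflation* is $s^2/\sigma^2$.

Adding Gaussian shares of variance $\sigma^2/h$ gives a generator of depth zero and inflation $K/h$.

## 3 Generating Noise at a Given Depth

Algorithm 1 uses fixed public groups of $g$ clients. They are chosen so that every set of $h$ clients meets at least $J$ of them. Appendix A specifies the parameters.

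> **Algorithm 1: Noise generation at depth $L$.**
>
> **Input:** groups $G_1,\dots,G_M$ of size $g$; scales $a$ and $\sigma_0$.
>
> 1. Client $i$ samples $\xi_i\sim\mathcal N(0,\sigma_0^2)$, and a uniform $\theta_{ij}\in[-\pi,\pi]$ for each $G_j\ni i$. Write $S_j=\sum_{i\in G_j}\theta_{ij}$.
> 2. Client $i$ uploads $\xi_i$ and each $\theta_{ij}$, $\cos\theta_{ij}$ and $\sin\theta_{ij}$.
> 3. If $g\le d$, the server computes $c_j=\cos S_j$ by a balanced tree of complex multiplications. Otherwise it computes $c_j=P_d(S_j)$, where $P_d$ is the degree-$d$ Taylor polynomial of the cosine.
>
> **Output:** $Z=a\sum_jc_j+\sum_i\xi_i$.

**Theorem 3.1 (Noise generation).** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $L\ge0$, $\sigma>0$, $\beta\in(0,1/2]$ and $\ell=\log(2K/\beta)$. Put*

$$g=\min\left\{K,\ \max\left\{2^L,\left\lfloor\frac{4^L}{C_\gamma\ell}\right\rfloor\right\}\right\},\qquad q=1-\binom{K-h}{g}\Big/\binom Kg.$$

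*Then Algorithm 1, with suitable parameters, is a depth-$L$ $(\sigma,s,\beta)$-generator with*

$$\frac{s^2}{\sigma^2}=\frac{1+\gamma}{q}=O_\gamma\big(\Gamma(L,\beta/(2K))\big).$$

**Remark 3.2 (All but one client colluding).** For $h=1$, the inflation is $(1+\gamma)K/g$. For example, depth 8 gives inflation $1+\gamma$ for 256 clients. Once $g=K$, each client uploads $O_\gamma(\ell)$ numbers per sample, and the server performs $O_\gamma(2^L\ell)$ multiplications.

The main step shows that logarithmically many hidden cosines can replace a Gaussian.

**Lemma 3.3 (Sums of cosines).** *For every $\gamma_0\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $J$. If $\Theta_1,\dots,\Theta_J$ are independent uniform angles, then*

$$\sigma\sqrt{2(1+\gamma_0)/J}\ \sum_{j=1}^J\cos\Theta_j$$

*is within TV $e^{-cJ}$ of a $\sigma$-flat variable.*

Both proofs are in Appendix A.

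## 4 Multi-Client Gradient Descent without Clipping

Consider the iteration

$$\mathbf w_0=\mathbf 0,\qquad \mathbf w_{i+1}=\mathbf w_i-\eta\big(G_D(\mathbf w_i)+\boldsymbol\chi_i\big),\qquad 0\le i<T,\tag{3}$$

where $G_D$ is a polynomial approximation to the gradient. Set $c_\delta=\sqrt{2\log(3T/\delta)}$.

**Assumption 4.1 (Stability at noise level $\bar\sigma$).** There are $R\in(0,\infty]$ and $\Delta>0$ such that:

1. $\|G_D(\mathbf w)-G_{D'}(\mathbf w)\|\le\Delta/N$ whenever $D,D'$ are adjacent and $\|\mathbf w\|\le R$.
2. For every $D$, all iterates have norm at most $R$, provided that every step satisfies
$$\|\boldsymbol\chi_i\|\le(\sqrt m+c_\delta)\bar\sigma\quad\text{and}\quad|\langle\boldsymbol\chi_i,\mathbf w_i\rangle|\le c_\delta\bar\sigma\|\mathbf w_i\|.$$

Zhou et al. establish these two properties for their Algorithm 3, in the proof of their Lemma 5.5 and the sensitivity calculation that follows it. That proof uses the noise only through the two displayed inequalities. It therefore suffices to choose data-independent parameters that meet the conditions of their Theorem 5.1, with $\bar\sigma$ in place of $\sigma$.

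**Theorem 4.2 (Private training).** *Let*

$$\sigma=\frac{2\Delta\sqrt{T\log(3/\delta)}}{\epsilon N}.$$

*Produce the $Tm$ noise coordinates in (3) by independent runs of a depth-$L$ $(\sigma,s,\beta)$-generator, with $\beta\le\delta/(20Tm)$. If Assumption 4.1 holds with $\bar\sigma=2s$, then releasing $\mathbf w_T$ is $(\epsilon,\delta,h)$-private. The depth of the whole training circuit increases by at most $L$.*

Here $\sigma$ is exactly the single-client calibration of Zhou et al. By Theorem 3.1, their multi-client variance $K\sigma^2$ can be replaced by $(1+\gamma)\sigma^2$, up to the TV error in (G2). The cost is $\frac12\log_2(K\log(2KTm/\delta))+O_\gamma(1)$ additional levels, with no further interaction. The proof is in Appendix B.

## 5 Optimality of the Trade-off

Let $\boldsymbol\mu(D)$ be the mean of the feature vectors. When all labels equal 1, the logistic gradient at the origin is $-\boldsymbol\mu(D)/2$. Estimating $\boldsymbol\mu$ is therefore the task of computing one gradient.

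Let $\alpha^*$ be the infimum of those $\alpha$ for which some $(\epsilon,\delta,h)$-private depth-$L$ protocol satisfies $\Pr[\|\mathbf w-\boldsymbol\mu(D)\|>\alpha]\le\beta$ for every $D$.

**Theorem 5.1 (Optimal error at every depth).** *Suppose that $0<\beta\le\delta\le(2Nm)^{-6}$, $m\ge200\log(1/\beta)$ and $n\ge\log(1/\delta)/\epsilon$. For every $L\ge0$,*

$$\alpha^*=\Theta\left(\min\left\{\sqrt m,\ \frac{m\sqrt{\log(1/\delta)}}{\epsilon N}\cdot\sqrt{\Gamma(L,\beta)}\right\}\right),$$

*where the implied constants are absolute.*

The factor multiplying $\sqrt\Gamma$ is the error of a trusted curator who uses the Gaussian mechanism. By (1), the least depth at which $\Gamma=O(1)$ is

$$\min\left\{\log_2\frac Kh,\ \frac12\log_2\Big(\frac Kh\log\frac1\beta\Big)\right\}\pm O(1).$$

**Corollary 5.2 (Optimal inflation).** *There is an absolute constant $C$ such that, for $0<\beta\le(2K)^{-C}$, the optimal inflation of a depth-$L$ $(\sigma,s,\beta)$-generator is $\Theta(\Gamma(L,\beta))$.*

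The corollary concerns only the circuit that produces the noise. It applies however deep the subsequent training circuit is.

The lower bound compares two requirements. Privacy forces the output to move substantially when a typical set of $h$ clients is resampled. Accuracy confines the output to a small ball. The next lemma limits the number of independent inputs that can move a low-degree function within such a ball.

Say that a function of $\zeta=(\zeta_1,\dots,\zeta_k)$ has *order at most $d$* if it is a finite sum of measurable functions, each depending on at most $d$ coordinates. Let $\zeta^{(i)}$ be $\zeta$ with its $i$th coordinate independently resampled.

**Lemma 5.3 (Influence with an exceptional set).** *Let $\zeta_1,\dots,\zeta_k$ be independent. Let $Q$ and $F$ be $\mathbb R^m$-valued functions of $\zeta$, where $Q$ has order at most $d\ge1$ and $\|F\|\le\alpha$ everywhere. For every $t\ge d$,*

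$$\sum_{i=1}^k\mathbb E\|F(\zeta)-F(\zeta^{(i)})\|^2\le4\alpha^2\Big(t+(k+1)^3e^{9d^2/t}\Pr[F\ne Q]\Big).$$

Nothing is assumed about the size of $Q$ on the exceptional set. This matters because a polynomial can be enormous outside its approximation interval. The choice $t\asymp d+d^2/\log(1/\beta)$ produces the denominator in (1). Appendix C proves all three statements.

## 6 A Lower Bound for Logistic Regression

We next consider the trained model itself. This result allows a constant failure probability and as few as one record per client. Write

$$f_D(\mathbf w)=\frac1N\sum_{(\mathbf x,y)\in D}\log\big(1+e^{-(2y-1)\langle\mathbf w,\mathbf x\rangle}\big),\qquad \epsilon_L=\epsilon\min\{1,\,2^L\sqrt{h/K}\}.$$

**Theorem 6.1 (Excess risk at depth $L$).** *Let $m$ be a power of two, $N\ge8m$ and $\delta\le\epsilon_L/20$. For every $(\epsilon,\delta,h)$-private depth-$L$ protocol, there is a database $D$ with the following properties. The objective $f_D$ has a unique minimizer $\mathbf w^*$, of norm at most 1. With probability at least $1/7$, both $f_D(\mathbf w)-f_D(\mathbf w^*)$ and $\|\mathbf w-\mathbf w^*\|^2$ are at least*

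$$c\min\left\{1,\ \frac{m^2}{\epsilon^2N^2}\max\Big\{1,\frac{K}{h4^L}\Big\}\right\},$$

*where $c>0$ is an absolute constant.*

The proof, in Appendix D, shows that a shallow protocol is forced to be more private than required. Against halfspace tests, and on average over the location of the changed record, its privacy parameter is $O(\epsilon_L)$. This is the only result of ours that relies on OpenAI (2026).

## 7 Discussion and Limitations

The linear growth of variance in the protocol of Zhou et al. is optimal, up to constants, for generators of constant depth when $h=1$. A one-time logarithmic depth removes it, and (1) describes every intermediate budget.

As in their protocol, our lower bounds take the decrypted value to be the answer. They do not cover arbitrary decoding after decryption, which can move computation out of the encrypted circuit (Ishai and Kushilevitz, 2000). They also do not cover schemes that exploit wraparound in a finite plaintext ring.

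Theorem 6.1 gives a necessary total depth. We do not claim that this depth suffices for logistic regression on every database.

Our generator assumes semi-honest clients and exact arithmetic. We have not implemented it or optimized its constants. An implementation would need a numerically stable replacement for the Taylor expansion and an analysis of rounding errors.

## Impact Statement

These results describe the cost of protecting a participant who trusts none of the others. They may help collaborations add members without adding noise. The lower bounds also give a check on accuracy claims for shallow encrypted protocols.

## References

- J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
- J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.
- A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO, 2008.
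- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.
- J. Burkhardt, H. Keller, C. Orlandi, C. Schwiegelshohn. Distributed differentially private data analytics via secure sketching. arXiv:2412.00497, 2024.
- F. Capano, J. Böhler, B. Weggenmann. SoK: Enhancing cryptographic collaborative learning with differential privacy. SaTML, 2026.
- T.-H. H. Chan, E. Shi, D. Song. Optimal lower bound for differentially private multi-party aggregation. ESA, 2012.
- J. H. Cheon, K. Han, A. Kim, M. Kim, Y. Song. Bootstrapping for approximate homomorphic encryption. EUROCRYPT, 2018.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: privacy via distributed noise generation. EUROCRYPT, 2006.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.
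- O. Franzese et al. Secure noise sampling for differentially private collaborative learning. IACR ePrint 2025/1025, 2025.
- A. Grebennikov. Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708, 2026. (The argument is credited there to GPT-6 Pro.)
- D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. FOCS, 2000.
- H. Keller, H. Möllering, T. Schneider, O. Tkachenko, L. Zhao. Secure noise sampling for DP in MPC with finite precision. ARES, 2024.
- OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
- R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC, 1987.
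- T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
- C. Yıldırım, K. Kaya, S. Yıldırım, E. Savaş. Combining homomorphic encryption and differential privacy in federated learning for model inspection and availability. arXiv:2610.01650, 2026.
- Y. Zhou, M. Liang, I. Brugere, D. Dervovic, Y. Guo, A. Polychroniadou, M. Wu, D. Dachman-Soled. Revisiting ML training under fully homomorphic encryption: convergence guarantees, differential privacy, and efficient algorithms. arXiv:2605.27782, 2026.

## A Proof of Theorem 3.1

We first prove Lemma 3.3 by exponential tilting. We then analyze Algorithm 1 with exact cosines and account for the approximation error.

### A.1 Proof of Lemma 3.3

Let $p$ be the density of $X=\sum_{j\le J}\cos\Theta_j$, and let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\cos\Theta_1}$. Since $\Lambda''(0)=1/2$, we can fix $\lambda_0>0$ such that

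$$1/\Lambda''(\lambda)\le2+\gamma_0\qquad\text{for }|\lambda|\le\lambda_0.$$

All estimates below are uniform over these $\lambda$.

Tilt the law of $\cos\Theta_1$ by the factor $e^{\lambda x-\Lambda(\lambda)}$. Center the tilted law, and let $\varphi_\lambda$ be its characteristic function. It has three properties.

- Near zero, $\varphi_\lambda(t)=1-\Lambda''(\lambda)t^2/2+O(|t|^3)$.
- For large $|t|$, van der Corput's lemma gives $|\varphi_\lambda(t)|=O(|t|^{-1/2})$, since the cosine has only nondegenerate critical points.
- On compact sets excluding zero, $|\varphi_\lambda|$ is bounded away from 1. Indeed, the tilted laws have densities, and $\varphi_\lambda(t)$ is jointly continuous.

Together these give $|\varphi_\lambda(t)|\le(1+t^2)^{-c_0}$ for all $t$ and some $c_0>0$. For $J\ge J_0:=2/c_0$, it follows that

$$|\varphi_\lambda(t/\sqrt J)|^J\le(1+t^2/J)^{-c_0J}\le(1+t^2/J_0)^{-2}.$$

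The right side is integrable against $1+t^2$.

Let $p_\lambda$ be the density of $(X-J\Lambda'(\lambda))/\sqrt J$ when every summand is tilted. By Fourier inversion, $p_\lambda$ is twice continuously differentiable. By dominated convergence, $p_\lambda(0)$, $p_\lambda'(0)$ and $p_\lambda''(0)$ converge, uniformly in $\lambda$, to the corresponding values for $\mathcal N(0,\Lambda''(\lambda))$.

The two densities are related by

$$p_\lambda(u)=\sqrt J\,e^{\lambda x-J\Lambda(\lambda)}p(x),\qquad x=J\Lambda'(\lambda)+\sqrt J\,u.\tag{4}$$

Differentiate the logarithm at $u=0$. At $x=J\Lambda'(\lambda)$, and for large $J$, we obtain $p(x)>0$ and

$$(\log p)'(x)=-\lambda+o(1),\qquad(\log p)''(x)\ge-2(1+\gamma_0)/J.\tag{5}$$

These points $x$ fill the interval $[-x_0,x_0]$, where $x_0=J\Lambda'(\lambda_0)$.

Define $\tilde p=p$ on this interval, and extend $\log\tilde p$ beyond each endpoint by its tangent line. By (5), $\log\tilde p(x)+(1+\gamma_0)x^2/J$ is convex on $\mathbb R$. Both tails of $\tilde p$ decay at exponential rate at least $\lambda_0/2$.

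Put $c_1=\lambda_0\Lambda'(\lambda_0)-\Lambda(\lambda_0)>0$. Equation (4) gives $p(\pm x_0)=O(e^{-c_1J})$, so $\tilde p$ has mass $O(e^{-c_1J})$ outside the interval. Chernoff's bound gives the same estimate for $p$. After normalization, $\tilde p$ is therefore within TV $O(e^{-c_1J})$ of $p$. Rescaling by $\sigma\sqrt{2(1+\gamma_0)/J}$ makes it $\sigma$-flat. Take $c=c_1/2$. ∎

### A.2 Analysis of Algorithm 1

Set $\gamma_0=\gamma/5$. For a sufficiently large constant $C'=C'(\gamma)$, choose

$$J=\lceil C'(\ell+h\log K)\rceil,\quad M=\Big\lceil\frac{(1+\gamma_0)J}{q}\Big\rceil,\quad a^2=\frac{2(1+\gamma_0)\sigma^2}{J},\quad\sigma_0^2=\frac{\gamma_0\sigma^2}{K}.$$

Then $M\le(1+\gamma_0)^2J/q$. Since $q\ge1/K$, we also have $M=O_\gamma(K^2\ell)=O_\gamma(e^{3\ell})$.

**The groups.** Draw $M$ independent uniform $g$-subsets of the clients. Each meets a fixed $h$-set with probability $q$. By Chernoff's bound, fewer than $J$ meet it with probability at most $e^{-\gamma_0^2J/4}<K^{-h}$. Hence some choice of groups works for all $h$-sets. Fix such a choice.

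**Exact cosines.** Let $Z^\circ=a\sum_j\cos S_j+\sum_i\xi_i$. The angles $S_j$ are independent and uniform modulo $2\pi$. Moreover,

$$\mathbb Ee^{\lambda\cos S_j}=\sum_{r\ge0}\frac{(\lambda^2/4)^r}{(r!)^2}\le e^{\lambda^2/4}.$$

Thus $Z^\circ$ is subgaussian with parameter

$$\frac{a^2M}{2}+\gamma_0\sigma^2\le\frac{(1+\gamma_0)^3+\gamma_0}{q}\,\sigma^2\le\frac{1+\gamma}{q}\,\sigma^2.$$

Now fix $H$ with $|H|\ge h$. Select $J$ groups that meet $H$, and in each select one angle belonging to a client in $H$. Conditioned on all other coins, the selected sums $S_j$ are still independent and uniform modulo $2\pi$. Their contribution to $Z^\circ$ is therefore independent of $(V_H,Y)$, where $Y$ is the rest of $Z^\circ$. By Lemma 3.3, this contribution is within TV $\beta/2$ of a $\sigma$-flat variable.

To obtain (G1) and (G2), it remains to show that $(V_H,Z)$ and $(V_H,Z^\circ)$ are within TV $\beta/2$.

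**Approximation error.** If $g\le d$, then $Z=Z^\circ$. Otherwise $d<g\le d^2/(C_\gamma\ell)$, and so $d>C_\gamma\ell$. Hoeffding's inequality gives

$$\Pr[|S_j|>d/8]\le2e^{-d^2/(128\pi^2g)}\le2e^{-C_\gamma\ell/1300}.$$

For $|x|\le d/8$, Taylor's theorem gives $|P_d(x)-\cos x|\le(d/8)^d/d!\le e^{-d}$.

Fix $i\in H$ and condition on every coin except $\xi_i$. Then $Z$ and $Z^\circ$ are Gaussians of variance $\sigma_0^2$. If all $|S_j|\le d/8$, their means differ by at most $aMe^{-d}$. The required TV distance is thus at most

$$2Me^{-C_\gamma\ell/1300}+\frac{aMe^{-d}}{\sigma_0}=O_\gamma\big(e^{4\ell-C_\gamma\ell/1300}\big).$$

For large $C_\gamma$, this is at most $e^{-\ell}\le\beta/2$.

**Depth and inflation.** A product of at most $2^L$ complex numbers has depth at most $L$. So does every power $S_j^r$ with $r\le2^L$.

If $g=K$, then $q=1$. Otherwise $g\ge\frac13\big(d+d^2/(C_\gamma\ell)\big)$ and

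$$q\ge1-(1-h/K)^g\ge\tfrac12\min\{1,gh/K\}.$$

In both cases, $1/q=O_\gamma(\Gamma(L,\beta/(2K)))$. ∎

## B Proof of Theorem 4.2

We compare (3) with an iteration whose sensitivity is bounded everywhere and whose hidden noise is exactly flat. The privacy of that iteration follows from the next lemma.

**Lemma B.1.** *If $W$ is $\sigma$-flat, then for every $\nu>1$ and $u\in\mathbb R$, the Rényi divergence satisfies $D_\nu(W\,\|\,W-u)\le\nu u^2/(2\sigma^2)$.*

*Proof.* Write $x$ as the convex combination of $x-(\nu-1)u$ and $x+u$ with weights $1/\nu$ and $(\nu-1)/\nu$. Convexity of $\log p(x)+x^2/(2\sigma^2)$ gives

$$p(x)^\nu p(x+u)^{1-\nu}\le p\big(x-(\nu-1)u\big)\,e^{\nu(\nu-1)u^2/(2\sigma^2)}.$$

Integrate over $x$, take logarithms, and divide by $\nu-1$. ∎

*Proof of Theorem 4.2.* First suppose that the noise coordinates are independent and $s^2$-subgaussian. Then $\boldsymbol\chi_i$ is independent of $\mathbf w_i$. Apply (2) with $u=2c_\delta$, and the scalar subgaussian tail bound in the direction of $\mathbf w_i$. With $\bar\sigma=2s$, the noise conditions of Assumption 4.1 fail with probability at most

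$$3Te^{-2c_\delta^2}\le\delta/27.$$

By (G2), the actual iterates leave the ball of radius $R$ with probability at most $\delta/27+\delta/20$.

Fix $H$. Define an ideal iteration by two changes. First, replace $G_D(\mathbf w)$ by zero whenever $\|\mathbf w\|>R$. This changes the run only if an iterate leaves the ball. Second, replace each noise coordinate by the variable $Y+W$ from (G1), at a total TV cost of at most $\delta/20$. For every $D$, the real and ideal laws of $(V_H,\mathbf w_T)$ are then within TV

$$\delta/27+\delta/10<0.14\,\delta.$$

In the ideal iteration, condition on $V_H$ and all the variables $Y$. Their joint law does not depend on $D$. Each step now adds independent $\sigma$-flat coordinates to a vector of sensitivity at most $\Delta/N$.

We use two facts from Bun and Steinke (2016). Bounds of the form $D_\nu\le\rho\nu$, valid for all $\nu>1$, add under adaptive composition. Such a bound implies $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP for every $\delta'\in(0,1)$. By Lemma B.1, we may take

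$$\rho=\frac{T\Delta^2}{2N^2\sigma^2}=\frac{\epsilon^2}{8\log(3/\delta)}.$$

The ideal view is therefore $(\epsilon,\delta/3)$-DP, and this survives averaging over the conditioning. Returning to the real view adds at most $0.14(1+e^\epsilon)\delta<2\delta/3$ to the second parameter.

Finally, the generator runs do not depend on the iterates. They can all be evaluated in parallel in the first $L$ levels. ∎

## C Proof of Theorem 5.1 and Corollary 5.2

We begin with two reductions, which are also used in Appendix D. We then prove Lemma 5.3 and combine it with a fingerprinting attack.

**Blocks.** Partition the clients as evenly as possible into $k=\lfloor K/h\rfloor\ge K/(2h)$ blocks $H_1,\dots,H_k$. Each block contains at least $h$ and at most $2K/k$ clients. A depth-$L$ circuit has degree at most $d$, so each of its monomials involves at most $d$ blocks. For fixed $\omega$, the output therefore has order at most $d$ in the blocks' data and coins.

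**Restriction to a cube.** Given independent $\zeta_1,\dots,\zeta_k$, draw two independent copies $\zeta_i^+,\zeta_i^-$ of each. For $z\in\{\pm1\}^k$, put $\zeta^z=(\zeta_i^{z_i})_i$. Once the copies are fixed, a function of order at most $d$ becomes a polynomial of degree at most $d$ in $z$. When the copies are random and $z$ is uniform, flipping $z_i$ produces a pair distributed as $(\zeta,\zeta^{(i)})$.

### C.1 Proof of Lemma 5.3

The claimed bound is affine in $\Pr[F\ne Q]$. By the restriction above, it suffices to prove it on the cube, with resampling replaced by flipping. We may also take $\alpha=1$.

Let $\mathcal B=\{z:F(z)\ne Q(z)\}$. Write the Fourier expansion as $F=\sum_A\hat F(A)z^A$, where $z^A=\prod_{i\in A}z_i$.

For $0\le j\le k$, let $E_j$ be the span of the monomials $z^S$ with $|S|=j$. Let $\mathcal T_j$ map $\varphi\in E_j$ to the part of $\varphi F$ of degree greater than $j+d$. Since $\|F\|\le1$, this linear map has $L^2$ operator norm at most 1.

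If $\varphi$ vanishes on $\mathcal B$, then $\varphi F=\varphi Q$ has degree at most $j+d$, so $\mathcal T_j\varphi=0$. Vanishing on $\mathcal B$ imposes at most $|\mathcal B|$ linear conditions. Hence $\mathcal T_j$ has rank at most $|\mathcal B|$, and its squared Hilbert–Schmidt norm is at most $|\mathcal B|$. In the monomial basis, this reads

$$\sum_{|S|=j}\ \sum_{A:\,|S\triangle A|>j+d}\|\hat F(A)\|^2\le|\mathcal B|.$$

Sum over $j$ and divide by $2^k$. For uniform $S$, the difference $|S\triangle A|-|S|$ is distributed as $\Sigma_{|A|}$, where $\Sigma_r$ denotes a sum of $r$ independent uniform signs. Thus

$$\sum_A\|\hat F(A)\|^2\,\Pr[\Sigma_{|A|}>d]\le(k+1)\Pr[F\ne Q].\tag{6}$$

Let $r$ be an integer with $t<r\le k$. Choose $u\in\{d+1,d+2\}$ with the parity of $r$. Then $u\le r$ and $u\le3d$. The entropy lower bound for binomial coefficients, together with $\mathrm{KL}(\frac{1+x}2\|\frac12)\le x^2$, gives

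$$\Pr[\Sigma_r=u]\ge\frac{e^{-u^2/r}}{r+1}\ge\frac{e^{-9d^2/t}}{k+1}.$$

Substituting in (6),

$$\sum_{|A|>t}\|\hat F(A)\|^2\le(k+1)^2e^{9d^2/t}\Pr[F\ne Q].$$

The left side of the lemma equals $4\sum_A|A|\,\|\hat F(A)\|^2$. By Parseval's identity, sets of size at most $t$ contribute at most $4t$. The remaining sets have size at most $k$, and the last display bounds their total weight. ∎

### C.2 The Lower Bound in Theorem 5.1

Consider a private protocol with error at most $\alpha$, except with probability $\beta$. We may assume $\alpha\le\sqrt m/40$, since otherwise the bound holds. Put

$$b=\Big\lfloor\frac{\log(1/\delta)}{4\epsilon}\Big\rfloor,\qquad\kappa=\frac bN,\qquad\tau=\sqrt{2\log(1/\delta)},\qquad\Gamma=\Gamma(L,\beta).$$

The hypotheses give $1\le b\le n$, $b\ge\log(1/\delta)/(8\epsilon)$ and $\tau\le\sqrt m/10$.

**The random database.** Give each client $\lfloor n/b\rfloor$ bundles of $b$ identical records, and set its remaining feature vectors to zero. All labels are 1. The total number $B$ of bundles satisfies $B\ge1/(2\kappa)$.

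Draw $\mathbf p$ uniformly from $[-1,1]^m$. Given $\mathbf p$, draw the bundles' features $\mathbf X_1,\dots,\mathbf X_B\in\{\pm1\}^m$ independently, with independent coordinates and mean $\mathbf p$. Then $\boldsymbol\mu(D)=\kappa\sum_j\mathbf X_j$. Define

$$\mathbf Y_j=\mathbf X_j-\mathbf p,\qquad Q=\mathbf w-\boldsymbol\mu(D),\qquad F=Q\cdot\mathbf 1\{\|Q\|\le\alpha\}.$$

Let $\bar F_i$ be the expectation of $F$ over the data and coins of block $i$, conditioned on everything else, including $(\mathbf p,\omega)$. Let $i(j)$ be the block that holds bundle $j$.

**Step 1: depth limits the hidden fluctuation.** Given $(\mathbf p,\omega)$, the blocks are independent and $Q$ has order at most $d$. Apply Lemma 5.3 with $t=d+18d^2/\log(1/\beta)$, and average over $(\mathbf p,\omega)$. The exceptional term is at most $(k+1)^3\sqrt\beta\le1\le t$. Since resampling doubles the conditional variance,

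$$\sum_i\mathbb E\|F-\bar F_i\|^2\le4\alpha^2t.$$

Each summand is also at most $\alpha^2$, and each block holds at most a $2/k$ fraction of the bundles. Cauchy–Schwarz therefore gives

$$\frac1B\sum_j\mathbb E\|F-\bar F_{i(j)}\|\le\alpha\sqrt{\min\{1,8t/k\}}\le\frac{17\alpha}{\sqrt\Gamma}.\tag{7}$$

The last step uses $k/(8t)\ge(\Gamma-1)/288$.

**Step 2: the error has little correlation with a typical bundle.** Fix a coordinate $r$ and all entries of $\mathbf p$ except $p_r$. Let $\psi(p_r)=\mathbb E[F_r\mid\mathbf p]$. The function $F$ depends on $\mathbf p$ only through the data. Differentiating the law of the data gives

$$(1-p_r^2)\,\psi'(p_r)=\mathbb E\Big[F_r\sum_jY_{j,r}\Bigm|\mathbf p\Big].$$

Integrate by parts over $p_r\in[-1,1]$, average over the other entries, and sum over $r$. This yields $\sum_j\mathbb E\langle F,\mathbf Y_j\rangle=2\mathbb E\langle F,\mathbf p\rangle$. Hence

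$$\frac1B\sum_j\mathbb E\langle F,\mathbf Y_j\rangle\ge-4\kappa\alpha\sqrt m\ge-\frac{\kappa m}{10}.\tag{8}$$

**Step 3: the coalition's test.** Fix $j$ and write $i=i(j)$. Define

$$\mathbf U=\mathbf w-\kappa\sum_{j'\ne j}\mathbf X_{j'}-\kappa\mathbf p-\bar F_i=Q-\bar F_i+\kappa\mathbf Y_j.$$

Define $\mathbf U'$ by the first expression, replacing $\mathbf w$ with the output on the database in which bundle $j$ has zero features. Given $\mathbf p$, the vector $\mathbf U'$ is independent of $\mathbf Y_j$. Hoeffding's inequality gives

$$\Pr[\langle\mathbf U',\mathbf Y_j\rangle>\tau\|\mathbf U'\|]\le e^{-\tau^2/2}=\delta.$$

Once $\mathbf p$ and all the $\mathbf X_{j'}$ are fixed, $\bar F_i$ is a function of $V_{H_i}$. The test is then a function of the coalition's view. Apply group privacy and average over $\mathbf p$ and the data:

$$\Pr[\langle\mathbf U,\mathbf Y_j\rangle>\tau\|\mathbf U\|]\le e^{b\epsilon}(b+1)\delta\le(b+1)\delta^{3/4}.$$

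Also, $F=Q$ except with probability $\beta$. Outside an event of probability at most $(b+2)\delta^{3/4}\le\kappa/100$, we therefore have

$$\langle F-\bar F_i,\mathbf Y_j\rangle+\kappa\|\mathbf Y_j\|^2\le\tau\|F-\bar F_i\|+\tau\kappa\|\mathbf Y_j\|.\tag{9}$$

**Step 4: combining the bounds.** The left side of (9) never exceeds $4\alpha\sqrt m+4\kappa m\le5m$, and the right side is nonnegative. The exceptional event thus contributes at most $\kappa m/20$ in expectation.

Conditional independence given $\mathbf p$ implies $\mathbb E\langle\bar F_i,\mathbf Y_j\rangle=0$. We also have $\mathbb E\|\mathbf Y_j\|^2=2m/3$ and $\tau\,\mathbb E\|\mathbf Y_j\|\le m/10$. Take expectations in (9), average over $j$, and use (7) and (8):

$$\kappa m\Big(\frac23-\frac1{10}-\frac1{10}-\frac1{20}\Big)\le\frac{17\tau\alpha}{\sqrt\Gamma}.$$

Since $\kappa\ge\log(1/\delta)/(8\epsilon N)$, we conclude that

$$\alpha\ge\frac{m\sqrt{\Gamma\log(1/\delta)}}{600\,\epsilon N}.\qquad∎$$

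### C.3 The Upper Bound in Theorem 5.1

The constant output $\mathbf 0$ has error at most $\sqrt m$.

For the other bound, apply Theorem 4.2 with $T=\eta=1$, $G_D=-\boldsymbol\mu(D)$, $\Delta=2\sqrt m$ and $R=\infty$. Use any depth-$L$ $(\sigma,s,\beta')$-generator with $\beta'\le\beta/(20m)$. The output $\boldsymbol\mu(D)-\boldsymbol\chi_0$ is private and has depth $L$. By (G2) and (2), except with probability $\beta$, its error is at most

$$s\big(\sqrt m+\sqrt{2\log(2/\beta)}\big)=O\left(\frac s\sigma\cdot\frac{m\sqrt{\log(1/\delta)}}{\epsilon N}\right).\tag{10}$$

Take the generator of Theorem 3.1 with $\gamma=1$ and $\beta'=\beta/(20m)$. Since $\log(2K/\beta')\le2\log(1/\beta)$, its inflation is $O(\Gamma(L,\beta))$. ∎

### C.4 Proof of Corollary 5.2

Theorem 3.1 gives the upper bound, because $\log(2K/\beta)=O(\log(1/\beta))$.

For the lower bound, take any depth-$L$ $(\sigma,s,\beta)$-generator. Rescaling its output preserves its inflation. Set $\epsilon=1$, $\delta=\sqrt\beta$ and $n=m=\lceil200\log(1/\delta)\rceil$.

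For sufficiently large $C$, the assumption $\beta\le(2K)^{-C}$ ensures that $\delta\le(2Nm)^{-6}$ and $\beta\le\delta/(20m)$. Thus both (10) and Theorem 5.1 apply, with accuracy failure probability $\delta$. Since $\Gamma\le2K$ and $N=Km$, the minimum in that theorem is its second term. Comparing the two bounds gives

$$s^2/\sigma^2=\Omega(\Gamma(L,\delta))=\Omega(\Gamma(L,\beta)).\qquad∎$$

## D Proof of Theorem 6.1

We first show that inserting a record at a random location barely changes the probability of any halfspace. We then construct databases on which an accurate model must recover many signs. We use the blocks from Appendix C and the following result.

**Theorem D.1 (OpenAI, 2026).** *Let $P$ be a real polynomial of degree at most $d\ge1$ on $\{\pm1\}^k$, and set $\operatorname{sgn}(0)=1$. Let $z$ be uniform, and let $z^{\oplus i}$ be $z$ with coordinate $i$ flipped. Then*

$$\sum_{i=1}^k\Pr[\operatorname{sgn}P(z)\ne\operatorname{sgn}P(z^{\oplus i})]\le8d\sqrt k.$$

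The cited statement assumes $d\le k$. The bound is trivial otherwise.

### D.1 Inserting a Record at a Random Location

Call the record $(\mathbf 0,0)$ *null*. Given a multiset $\mathcal M$ of non-null records, pad it with null records to size $N$, and assign the records to the $N$ positions uniformly at random. For a fixed vector $\mathbf v$, let $a_{\mathbf v}(\mathcal M)$ be the resulting probability that $\langle\mathbf w,\mathbf v\rangle\ge0$.

**Lemma D.2.** *Under the hypotheses of Theorem 6.1, if $|\mathcal M|\le N/2$, then adding one record to $\mathcal M$ changes $a_{\mathbf v}(\mathcal M)$ by at most $100\epsilon_L$.*

*Proof.* Fix a database $D$, and let $A=\mathbf 1\{\langle\mathbf w,\mathbf v\rangle\ge0\}$. Let $I_i(D)$ be the probability that $A$ changes when the coins of block $i$ are resampled. Fix $\omega$, restrict to a cube, apply Theorem D.1, and average. This gives

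$$\sum_iI_i(D)\le8d\sqrt k.\tag{11}$$

Let $D'$ differ from $D$ in one record of block $i$. Consider the following function of the coalition's view:

$$\phi=A-\mathbb E_D[A\mid V_{H_i}]\in[-1,1].$$

We have $\mathbb E_D\phi=0$. Since $A$ is an indicator, $\mathbb E_D|\phi|=I_i(D)$. The law of $V_{H_i}$ does not depend on the database, so $\mathbb E_{D'}\phi=\mathbb E_{D'}A-\mathbb E_DA$.

For any $[0,1]$-valued function $\psi$ of the view, privacy in both directions implies $|\mathbb E_{D'}\psi-\mathbb E_D\psi|\le(e^\epsilon-1)\mathbb E_D\psi+\delta$. Apply this to the positive and negative parts of $\phi$:

$$|\mathbb E_{D'}A-\mathbb E_DA|\le2\epsilon I_i(D)+2\delta.\tag{12}$$

Now let $D$ be a random arrangement of $\mathcal M$. Obtain $D'$ by replacing a uniformly chosen null record with the new record. By symmetry, $D'$ is a uniformly random arrangement of the enlarged multiset.

There are at least $N/2$ null positions, and each block has at most $2N/k$ positions. Given $D$, each block is therefore chosen with probability at most $4/k$. By (11), the expected influence of the chosen block is at most

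$$\min\{1,32d/\sqrt k\}\le46\min\{1,d\sqrt{h/K}\}.$$

Averaging (12) gives a change of at most $92\epsilon_L+2\delta\le100\epsilon_L$. ∎

### D.2 The Hard Databases

Let $\mathbf v_1,\dots,\mathbf v_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Set

$$n_0=\Big\lfloor\frac N{4m}\Big\rfloor\ge2,\qquad b=\max\Big\{1,\Big\lfloor\min\Big\{\frac{n_0}2,\frac1{400\epsilon_L}\Big\}\Big\rfloor\Big\}.$$

For $\mathbf u\in\{\pm1\}^m$, define a multiset $\mathcal M_{\mathbf u}$ as follows. For each $j$, include $n_0$ records with feature $\mathbf v_j$ and label $(1+u_j)/2$. Also include $n_0-b$ records with the same feature and the opposite label.

**The signs are hard to recover.** Flipping $u_j$ amounts to $b$ insertions followed by $b$ deletions. Every intermediate multiset has at most $2n_0m\le N/2$ records.

If $b\le1/(400\epsilon_L)$, Lemma D.2 shows that $a_{\mathbf v_j}$ changes by at most $1/2$. Otherwise $b=1$, and the two random databases can be coupled to be adjacent. Privacy then bounds the change by

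$$\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac12.$$

Choose $\mathbf u$ uniformly, and guess $u_j$ by $\operatorname{sgn}\langle\mathbf w,\mathbf v_j\rangle$. Each guess is wrong with probability at least $1/4$. Consequently, at least $m/8$ guesses are wrong with probability at least $(1/4-1/8)/(1-1/8)=1/7$. Fix a vector $\mathbf u$ and an arrangement $D$ for which this bound holds over the protocol's coins.

**Wrong signs are costly.** In the coordinates $z_j=u_j\langle\mathbf w,\mathbf v_j\rangle$, the objective is

$$f_D(\mathbf w)=\text{const}+\frac1N\sum_j\Psi(z_j),\qquad\Psi(z)=n_0\log(1+e^{-z})+(n_0-b)\log(1+e^z).$$

The function $\Psi$ is strictly convex, with minimizer

$$z^*=\log\frac{n_0}{n_0-b}\in[b/n_0,\ \log2].$$

Since $\|\mathbf w\|^2=\frac1m\sum_jz_j^2$, the minimizer $\mathbf w^*$ is unique and has norm $z^*\le1$.

A wrong guess implies $z_j\le0$. Convexity and Pinsker's inequality then give

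$$\Psi(z_j)-\Psi(z^*)\ge\Psi(0)-\Psi(z^*)=(2n_0-b)\,\mathrm{KL}\Big(\frac{n_0}{2n_0-b}\Big\|\frac12\Big)\ge\frac{b^2}{4n_0}.$$

With at least $m/8$ wrong guesses, and using $4n_0\le N/m$, we obtain

$$f_D(\mathbf w)-f_D(\mathbf w^*)\ge\frac{m^2b^2}{8N^2},\qquad\|\mathbf w-\mathbf w^*\|^2\ge\frac{b^2}{8n_0^2}\ge\frac{2m^2b^2}{N^2}.$$

Finally, $mb/N=\Omega(\min\{1,m/(\epsilon_LN)\})$. Substituting the definition of $\epsilon_L$ proves the theorem. ∎
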